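# Sparse Affine Feasibility without Restricted Isometry: A Rescaled Circumcenter Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Behling, Bello-Cruz and Santos showed that one circumcenter computes the projection onto an intersection of hyperplanes, and they predicted that some circumcenter method would converge globally for sparse affine feasibility. We construct a randomized method of this kind whose guarantee involves no restricted isometry, incoherence or null space property. Let $A$ be any matrix with $n$ columns. Let $b=Ax^*$, where $x^*$ is any $s$-sparse vector whose nonzero entries have been randomly perturbed by, say, one percent. With probability $0.99$, the method finds in polynomial time a solution of $Ax=b$ with $\exp\big(O(\sqrt{\ln n\,\ln(s\ln n)})\big)$ nonzero entries. For fixed $\alpha\in(0,1]$ and large $n$, it recovers $x^*$ exactly whenever every $n^\alpha$ columns are linearly independent and $s\le n^{\alpha^2/20}$. Without the perturbation, the restarted method still terminates almost surely. We also give a negative answer to those authors' question on finite convergence for more than two hyperplanes.

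## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ have rank $m$ and columns $a_1,\dots,a_n$, and let $V:=\{x\mid Ax=b\}$. Write $\Sigma_s$ for the set of vectors with at most $s$ nonzero entries, which is a union of subspaces. The *sparse affine feasibility problem* is to

$$\text{find } x\in\Sigma_s\cap V. \tag{1}$$

We denote projections by $P$, reflections by $R=2P-\mathrm{Id}$ and coordinate vectors by $\mathbf e_j$. Let $\Delta$ be the ratio between the largest and the smallest nonzero modulus of an $m\times m$ minor of $A$. *Polynomial time* means a number of arithmetic operations polynomial in $n$ and $\ln\Delta$. For rational $A$, the quantity $\ln\Delta$ is polynomial in the input length.

Behling, Bello-Cruz and Santos [2] introduced the block-wise version (Bw-CRM) of the circumcentered–reflection method (CRM). They proved that it converges linearly for affine subspaces, and that one step suffices for a block of hyperplanes. They closed by singling out (1), for which the method of alternating projections (MAP) and the Douglas–Rachford method can fail, and predicted that a circumcenter method would converge globally and perform well on it.

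Problem (1) is NP-hard [16]. The usual positive results require small sets of columns to be nearly orthogonal, or at least well conditioned. This applies to $\ell_1$ minimization [6], to MAP [13], to projected gradient methods [4, 21] and to greedy selection [16]. The classical results for random supports and signs also assume incoherence [5]. Preconditioning and rescaling cover certain structured ill-conditioned matrices [14, 15].

Much less is known for an arbitrary matrix, even if one accepts more than $s$ nonzero entries. Gaussian elimination gives $m$ of them. Guessing a superset of the support, as in Prange's algorithm [18], gives $n^{1-O(1/s)}$ in polynomial time, and this is $(1-o(1))n$ once $s/\ln n\to\infty$. We know of no substantially better general bound.

The closest earlier work is that of Chandrasekaran, Meka and Stavropoulos [7]. For an essentially arbitrary matrix and a *random support*, they bound the prediction error in noisy regression using a number of rows polynomial in $s$ and $\ln n$. Their dependence on $n$ is better than ours. Here, however, the support is arbitrary and the output is an exact sparse solution.

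We let an adversary choose the matrix, the support and the order of magnitude of every coefficient. We ask only that the exact values of the coefficients be slightly random, in the manner of smoothed analysis [3, 20]. The matrix is not perturbed. Fix the relative size of the perturbation and the failure probability. Our main result, Theorem 2, then gives in polynomial time a point of $\Sigma_k\cap V$, where one may take

$$k=O\big(s^{3/2}\sqrt n\,\ln n\big)\qquad\text{or}\qquad k=\exp\Big(O\big(\sqrt{\ln n\,\ln(s\ln n)}\big)\Big).$$

In particular, $k=n^{o(1)}$ when $s=n^{o(1)}$. If every $k+s$ columns are independent, this point solves (1).

The method is not Bw-CRM applied to the pair $(V,\Sigma_s)$, which can break down. It uses circumcenters as exact projectors for blocks of hyperplanes that change from round to round, and any other exact projector could replace them.

Three ideas are borrowed. The rescaling is a one-sided form of the radial isotropic position of Barthe [1] and Forster [11], whose use in recovery problems goes back to Hardt and Moitra [12]. The weights are updated as in Clarkson's algorithm [8]. The dependence of the run on the data is measured by Shtarkov's sum [19], as in maximal leakage bounds [10]. The new ingredient is a selection rule under which the run reveals almost nothing about a coefficient, except in the few rounds that help to locate its column.

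Section 2 collects the auxiliary results. Section 3 defines the method and proves its global convergence. Section 4 proves the polynomial-time guarantee. Section 5 gives an example on which MAP, CRM and $\ell_1$ minimization fail, and Section 6 discusses what remains open.

## 2 Preliminary and auxiliary results

For a block $\mathcal H=(H_1,\dots,H_p)$ of hyperplanes with a common point, $C_{\mathcal H}(z)$ denotes the circumcenter of $z,\ R_{H_1}z,\ \dots,\ R_{H_p}\cdots R_{H_1}z$.

**Fact 1 (one step convergence [2, Lemmas 3 and 4, Theorem 4]).** *If each of these $p$ reflections moves the point to which it is applied, then $C_{\mathcal H}(z)$ is the projection of $z$ onto $\bigcap_iH_i$. Any other $z$ can be replaced, by an explicit procedure, with a point that satisfies this hypothesis and has the same projection.*

Extensions appear in [17]. It was asked in [2] whether CRM converges finitely for more than two hyperplanes when the replacement is omitted. It need not, so we always include the replacement.

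**Proposition 1 (no finite convergence for three hyperplanes).** *There are three hyperplanes through the origin of $\mathbb R^4$ and a CRM sequence that never reaches their intersection.*

*Proof.* Use coordinates $x_0,\dots,x_3$ and let $H_i:=\{x\mid x_0=x_i\}$ for $i=1,2,3$. Then $R_{H_i}$ exchanges coordinates $0$ and $i$. Starting from $z$, the $i$-th reflection moves its argument exactly when $z_{i-1}\ne z_i$. Delete the idle reflections and apply Fact 1. It follows that $C_{\mathcal H}$ replaces $z_0$ and all $z_i$ with $z_{i-1}\neq z_i$ by their mean. Hence

$$z=(0,0,0,54)\mapsto(27,0,0,27)\mapsto(18,18,0,18)\mapsto(12,18,12,12)\mapsto(14,14,14,12).$$

The last point is $14\cdot\mathbf 1-z/27$. Since $C_{\mathcal H}$ commutes with $x\mapsto c\mathbf 1+\lambda x$ for $\lambda\ne0$, the pattern repeats, and no iterate is a constant vector. ∎

We now describe the blocks used by the method. They arise from $Ax=b$ by eliminating some variables and rescaling the others.

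**Definition 1 (rescaled block).** Let $F\subset\{1,\dots,n\}$ index linearly independent columns, with span $E_F$. Let $D=\operatorname{diag}(d_1,\dots,d_n)$ with all $d_j>0$. Set

$$V_{F,D}:=\{x\mid ADx-b\in E_F\},\qquad \hat V_{F,D}:=\{x\mid ADx\in E_F\},\qquad Q:=\mathrm{Id}-P_{\hat V_{F,D}}.$$

An index $j$ is *active* if $a_j\notin E_F$, and $I(F)$ denotes the set of active indices.

Both sets are intersections of $m-|F|$ hyperplanes, so projecting onto either takes one circumcenter. The number $\tau_j:=Q_{jj}=\|Q\mathbf e_j\|^2$ lies in $[0,1]$, and it is positive exactly when $j$ is active. For active $i,j$, put

$$\gamma_{ij}:=\frac{Q_{ij}}{\sqrt{\tau_i\tau_j}}.$$

This is the cosine of the angle between $Q\mathbf e_i$ and $Q\mathbf e_j$. We have $\gamma_{ii}=1$, and $Q^2=Q$ gives

$$\sum_{j\in I(F)}\tau_j\gamma_{ij}^2=1. \tag{2}$$

None of these quantities depends on $b$.

The right-hand side enters through the least-norm point $z:=P_{V_{F,D}}(0)$. It equals $QD^{-1}x$ for every $x\in V$. Its inactive coordinates vanish, and $z=0$ if and only if $b\in E_F$. The *score* of an active index $i$ is

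$$y_i:=\frac{z_i}{\sqrt{\tau_i}}=\sum_{j\in I(F)}\gamma_{ij}\,\frac{\sqrt{\tau_j}}{d_j}\,x_j\qquad(x\in V). \tag{3}$$

By (2), few indices can be strongly correlated with a given one if the $\tau_j$ are large. The next lemma makes them large. It is a variant of the scaling results in [1, 11, 12], and we include a proof. We write $p(J):=\sum_{j\in J}p_j$.

**Lemma 1 (balancing).** *Given $F$ and weights $p_1,\dots,p_n>0$, a deterministic procedure that does not use $b$ finds $F'\supset F$, indexing independent columns, and $D$ such that:*

1. *for the pair $(F',D)$, we have $\tau_j\ge p_j$ for all $j\in I(F')$;*
2. *$|F'\setminus F|\le3\,p\big(I(F)\setminus I(F')\big)$.*

*Its cost is polynomial in $n$, $\ln\Delta$ and $1/\min_jp_j$.*

*Proof.* For $J\subset I(F)$, let $\rho(J)$ be the rank of $\{a_j\}_{j\in J}$ modulo $E_F$. Choose $J_0$ minimizing $\rho(J)-3p(J)$. A matroid rank function minus a modular function can be minimized in strongly polynomial time [9].

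Extend $F$ to a set $F'$ indexing a basis of the columns in $F\cup J_0$. Comparison with $J=\varnothing$ gives $|F'\setminus F|=\rho(J_0)\le3p(J_0)$. Since $J_0\subset I(F)\setminus I(F')$, item 2 follows.

If $I(F')$ is empty, take $D=\mathrm{Id}$. Otherwise, let $\bar A$ be obtained from $A$ by applying a linear map onto $\mathbb R^{m-|F'|}$ with kernel $E_{F'}$. By minimality of $J_0$, its columns satisfy

$$\operatorname{rank}\{\bar a_j\}_{j\in J}=\rho(J\cup J_0)-\rho(J_0)\ge3p(J)\qquad\text{for all }J\subset I(F'). \tag{4}$$

Start with $D=\mathrm{Id}$. While some active $j$ has $\tau_j<p_j$, double $d_j$ for the first such $j$.

With $G:=\bar AD^2\bar A^T$, we have $\tau_j=d_j^2\,\bar a_j^TG^{-1}\bar a_j$. A doubling therefore multiplies $\det G$ by $1+3\tau_j$. It changes

$$\Phi:=\ln\det G-3\sum_{j\in I(F')}p_j\ln d_j^2$$

by at most $3p_j-3p_j\ln4<-p_j$.

To bound $\Phi$ from below, pick a basis $B$ of the columns of $\bar A$ greedily, in order of decreasing $d_j$. Let $J_u:=\{j\in I(F')\mid\ln d_j^2>u\}$. Then $|B\cap J_u|$ is the rank of the columns in $J_u$. As all $d_j\ge1$, inequality (4) yields

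$$3\sum_{j\in I(F')}p_j\ln d_j^2=\int_0^\infty3p(J_u)\,du\le\int_0^\infty|B\cap J_u|\,du=\sum_{j\in B}\ln d_j^2 .$$

The Cauchy–Binet formula now gives $\Phi\ge\ln\det(\bar A_B)^2$.

Initially, $\Phi$ is the logarithm of the sum of the squared maximal minors of $\bar A$, of which there are at most $2^n$. Up to signs and a common factor, these are maximal minors of $A$. So $\Phi$ can decrease by at most $n+2\ln\Delta$ in total. The loop ends after at most $(n+2\ln\Delta)/\min_jp_j$ doublings, and item 1 then holds. ∎

The method draws an index with probability proportional to a high power of its score. For $q\ge2$ and $y\ne0$, let

$$\pi_i(y):=\frac{|y_i|^q}{\|y\|_q^q},\qquad\text{and set }\ \pi_i(0):=0 .$$

We need to know how much this distribution can vary as $y$ moves along a line.

**Lemma 2 (draws along a line).** *Let $|I|\le e^q$ and $u,\gamma\in\mathbb R^I$, with $\gamma_j=1$ for some $j\in I$. Put $\bar\pi_i:=\sup_{t\in\mathbb R}\pi_i(u+t\gamma)$. Then:*

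1. *$\sum_{i\in I}\bar\pi_i\le13q$;*
2. *if $0<\eta\le1/6$ and $N:=\{i\mid|\gamma_i|<\eta\}$, then $\sum_{i\in N}\bar\pi_i\le e^{9q\eta}$.*

*Proof.* The distribution $\pi(y)$ is unchanged when $y$ is multiplied by a nonzero scalar. So item 1 is trivial if $u$ and $\gamma$ are linearly dependent.

Otherwise, let $v$ be the point of least $q$-norm on the line, normalized to $\|v\|_q=1$, and let $g:=\gamma/\|\gamma\|_q$. For every real $\sigma$,

$$\|v+\sigma g\|_q\ge1,\qquad\|g+\sigma v\|_q\ge\max\{|\sigma|,1-|\sigma|\}\ge\tfrac12 .$$

Each point of the line is a multiple of $v+\sigma g$ or of $g+\sigma v$ for some $|\sigma|\le1$. Along a differentiable path $y(\sigma)\neq0$, Hölder's inequality gives

$$\sum_i\Big|\frac{d}{d\sigma}\pi_i(y)\Big|\le2q\,\frac{\sum_i|y_i|^{q-1}|y_i'|}{\|y\|_q^q}\le2q\,\frac{\|y'\|_q}{\|y\|_q}.$$

The supremum of $\pi_i$ on a segment is at most its value at $\sigma=0$ plus its total variation. The sums of the suprema on the two segments are thus at most $1+4q$ and $1+8q$. Item 1 follows because $q\ge2$.

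For item 2, shift $t$ so that $u_j=0$, and note that $j\notin N$. Put $\nu_i:=|u_i|/\|u_N\|_q$ for $i\in N$, with $\nu=0$ if $u_N=0$. For $y=u+t\gamma$, let

$$\varrho:=\big(|t|^q+\|u_N\|_q^q\big)^{1/q}.$$

If $\varrho=0$, then $\pi_i(y)=0$ on $N$. Otherwise, use $y_j=t$, $|t|\le\varrho$ and $\|\gamma_N\|_q\le e\eta$ to get

$$\|y\|_q\ge\|y_{N\cup\{j\}}\|_q\ge(1-e\eta)\varrho,\qquad|y_i|\le(\nu_i+\eta)\varrho\quad(i\in N).$$

Thus $\bar\pi_i\le(\nu_i+\eta)^q/(1-e\eta)^q$ on $N$. By Minkowski's inequality and $e\eta\le1/2$,

$$\sum_{i\in N}\bar\pi_i\le\Big(\frac{1+e\eta}{1-e\eta}\Big)^q\le e^{3eq\eta}\le e^{9q\eta}. \qquad∎$$

## 3 The rescaled circumcenter method

The method takes a sparsity level $1\le s\le n$, an integer $1\le r\le n$, and numbers $\phi\ge1$ and $\delta\in(0,1)$. In Section 4, $\phi$ will bound the densities of the coefficients and $\delta$ will be the failure probability.

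Let $q$ be the least even integer with $q\ge\ln(8n/\delta)$, and set

$$T:=2sr,\qquad\eta:=\frac{\delta}{2\phi\,(200qs)^r},\qquad K:=\frac{T}{\eta^2},$$

$$L:=\big\lceil(n/K)^{1/(r+1)}\big\rceil,\qquad k:=9\,(K^rn)^{1/(r+1)}. \tag{5}$$

**Definition 2 (rescaled circumcenter method).** Start with $F=\varnothing$ and $p_j=2L^{-r}$ for all $j$. In rounds $\ell=0,1,\dots,T$, perform the following steps.

1. *Balance.* Apply Lemma 1 to obtain $D$, and replace $F$ with $F'$.
2. *Circumcenter.* Compute $z=P_{V_{F,D}}(0)$ by Fact 1. If $z=0$, return the solution of $Ax=b$ supported in $F$. Otherwise, if $\ell=T$, report failure.
3. *Draw.* Choose one active index $i$ with probability $\pi_i(y)$, where $y$ is given by (3).
4. *Mark.* Mark every active $j$ with $|\gamma_{ij}|\ge\eta$, and multiply its weight $p_j$ by $L$.

Whether an index is active in a round is always decided after Step 1. Two properties will be used repeatedly.

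- **(P1)** The state $(F,D,p)$ in round $\ell$ is determined by $A$, the parameters and the indices drawn in earlier rounds. It depends on $b$ only through those indices.
- **(P2)** An active index has been marked at most $r-1$ times. Indeed, $r$ marks give $p_j=2$, whereas an active index satisfies $p_j\le\tau_j\le1$. An inactive index stays inactive.

**Proposition 2 (sparsity and cost).** *Any point returned by the method lies in $\Sigma_k\cap V$. The cost of a run is polynomial in $n$, $\ln\Delta$ and $\ln(\phi/\delta)$.*

*Proof.* By Lemma 1 and (2), the indices marked in one round have total weight at most

$$\sum_{j:\,|\gamma_{ij}|\ge\eta}\tau_j\le\eta^{-2}$$

before the update. The sum of all weights therefore never exceeds

$$2nL^{-r}+(L-1)T\eta^{-2}\le3(K^rn)^{1/(r+1)}=k/3 .$$

Weights never decrease, and each index becomes inactive at most once. Summing item 2 of Lemma 1 over the rounds gives $|F|\le k$.

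If $K\ge n$, then $L=1$. Otherwise $L^r\le2^rn/K\le n$. In both cases all weights are at least $1/n$, so each of the $T+1$ rounds has polynomial cost. ∎

### 3.1 Global convergence of the rescaled circumcenter method

The method needs no initial guess, and no right-hand side can trap it.

**Theorem 1 (global convergence).** *Let $x^*\in\Sigma_s\cap V$ be arbitrary, and restart the method after each failure. Almost surely, it returns a point of $\Sigma_k\cap V$ after finitely many runs. If every set of at most $k+s$ columns of $A$ is linearly independent, this point is $x^*$.*

*Proof.* Let $S$ be the support of $x^*$. Whenever $z\ne0$, we have $\langle z,D^{-1}x^*\rangle=\|z\|^2>0$. Hence some active $j\in S$ has a nonzero score. It is drawn with positive probability, and it then marks itself.

So, with positive probability, every draw of a run lies in $S$. By (P2), such a run makes at most $sr<T$ draws, and it therefore returns a point. The runs are independent and identically distributed, which proves the first claim.

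The returned point $x$ satisfies $A(x-x^*)=0$ and $x-x^*\in\Sigma_{k+s}$. This proves the second claim. ∎

### 3.2 Connections with greedy selection

Adding $i$ to $F$, with $D$ fixed, decreases $\|z\|^2$ by exactly $y_i^2$. Step 3 is thus a randomized form of the greedy rule of [16]. For an ill-conditioned matrix, the greedy index need not belong to the support. We ask only that it be correlated with some index of the support, and balancing ensures that the resulting candidates have small total weight.

It matters that Step 4 does not simply mark the indices with large scores. That set could encode the coefficients to high precision. A later block could then be arranged so that the terms of (3) cancel. The next section shows that our rule makes such cancellation unlikely.

## 4 Polynomial-time convergence for perturbed coefficients

**Definition 3 (perturbed sparse vector).** A random vector $x^*$ is *$(s,\phi)$-perturbed* if there are a fixed set $S$ with $|S|\le s$ and fixed nonzero numbers $\lambda_j$ such that

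$$x_j^*=\lambda_jt_j\quad(j\in S),\qquad x_j^*=0\quad(j\notin S),$$

where the $t_j$ are independent, take values in $[-1,1]$ and have densities bounded by $\phi$.

The set $S$ and the scales $\lambda_j$ may depend on $A$, and the method does not know them. For example, multiply the entries of any $s$-sparse vector by independent factors that are uniform on $[1-\sigma,1]$, with $0<\sigma\le 1$. The result is $(s,1/\sigma)$-perturbed.

Throughout this section, $x^*$ is $(s,\phi)$-perturbed and $b=Ax^*$. Probabilities refer to both $x^*$ and the draws. In a given round, put $w_j:=\lambda_j\sqrt{\tau_j}/d_j$ for active $j\in S$. Then (3) reads

$$y_i=\sum_{j\in S\cap I(F)}\gamma_{ij}w_jt_j. \tag{6}$$

For a block fixed in advance, $y_j/w_j$ is $t_j$ plus an independent term, so it is rarely close to zero. The key lemma extends this to the blocks chosen by the method. The loss is exponential only in $r$, although there are $2sr$ rounds.

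**Lemma 3 (cancellation is unlikely).** *Let $\kappa:=\phi\,(200qs)^r/(13qs)$. For every $j\in S$, $0\le\ell<T$ and $\varepsilon>0$,*

$$\mathbb P\big(\text{round }\ell\text{ is reached, }j\text{ is active in it, and }|y_j|\le\varepsilon|w_j|\big)\le\kappa\varepsilon .$$

*Proof.* Condition on all coefficients except $t:=t_j$.

A *history* is a sequence $h=(i_0,\dots,i_{\ell-1})$ in which each index is active at its turn. By (P1), it determines the state in round $\ell$ independently of $t$. Call $h$ *live* if $j$ is active in that state. Every prefix of a live history is live.

At a live history $h$, formula (6) gives

$$y/w_j=u^h+t\gamma^h,\qquad\gamma^h:=(\gamma_{ij})_{i\in I(F)},$$

where $u^h$ and $\gamma^h$ do not depend on $t$, and $\gamma^h_j=1$. Let $\bar\pi^h_i$ be the suprema of Lemma 2 for this line. That lemma applies because $n\le e^q$. Writing $h_\nu$ for the prefix of length $\nu$, define

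$$\Pi(h):=\prod_{\nu=0}^{\ell-1}\bar\pi^{h_\nu}_{i_\nu}.$$

Given $t$, the probability that the first $\ell$ draws form $h$ is

$$\prod_{\nu=0}^{\ell-1}\pi_{i_\nu}\big(u^{h_\nu}+t\gamma^{h_\nu}\big)\le\Pi(h).$$

Here the convention $\pi(0)=0$ accounts for early termination.

At $h$, the inequality $|y_j|\le\varepsilon|w_j|$ confines $t$ to an interval of length $2\varepsilon$. The conditional probability that we want to bound is therefore at most

$$2\varepsilon\phi\sum_{h\text{ live},\ |h|=\ell}\Pi(h). \tag{7}$$

Let $c(h)$ count the marks received by $j$ along $h$. Put $\theta:=1/(26qs)$ and

$$Z_\ell:=\sum_{h\text{ live},\ |h|=\ell}\Pi(h)\,\theta^{c(h)} .$$

At a live history $h$, the draw $i$ leaves $j$ unmarked exactly when $|\gamma_i^h|<\eta$. Apply item 2 of Lemma 2 to these draws and item 1 to the others. Since $\eta\le1/(400qs)$, we obtain

$$Z_{\ell+1}\le\big(e^{9q\eta}+13q\theta\big)Z_\ell\le\Big(e^{1/(2s)}+\frac1{2s}\Big)Z_\ell\le e^{1/s}Z_\ell .$$

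As $Z_0\le1$, it follows that $Z_\ell\le e^{T/s}=e^{2r}$.

By (P2), every live history has $c(h)\le r-1$. Using $26e^2<200$, we conclude that

$$\sum_{h\text{ live},\ |h|=\ell}\Pi(h)\le(26qs)^{r-1}e^{2r}\le\frac{(200qs)^r}{26qs}.$$

Insert this in (7) and average over the other coefficients. ∎

We can now prove the main result.

**Theorem 2 (one run suffices).** *Let $A$ be arbitrary, let $x^*$ be $(s,\phi)$-perturbed, and let $b=Ax^*$. With probability at least $1-\delta$, a single run of the method returns a solution of $Ax=b$ with at most*

$$k=9\,n^{\frac1{r+1}}\Big(8sr\,(200qs)^{2r}\,\phi^2\delta^{-2}\Big)^{\frac r{r+1}}$$

*nonzero entries. The cost of the run is polynomial in $n$, $\ln\Delta$ and $\ln(\phi/\delta)$. If every set of at most $k+s$ columns is linearly independent, the returned solution is $x^*$.*

*Proof.* This $k$ is the one in (5). In view of Proposition 2 and the last step in the proof of Theorem 1, it remains to bound the probability of failure.

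Call a round *wasted* if it makes a draw that marks no element of $S$. We first show that each round $\ell<T$ is wasted with probability at most $\delta/2$.

For $j\in S$, let $X_j:=|w_j|/|y_j|\in(0,\infty]$ if round $\ell$ is reached and $j$ is active in it. Otherwise let $X_j:=0$. Lemma 3 gives $\mathbb P(X_j\ge v)\le\kappa/v$ for $v>0$. Set

$$\Lambda:=\frac{8qs\kappa}{\delta}=\frac4{13\eta}.$$

Since $\ln(8s/\delta)\le q$ and $1+\ln q\le q$,

$$\mathbb E\min\{X_j,\Lambda\}\le\int_0^\Lambda\min\Big\{1,\frac\kappa v\Big\}\,dv=\kappa\Big(1+\ln\frac{8qs}\delta\Big)\le2q\kappa .$$

The event $\sum_jX_j\ge\Lambda$ implies $\sum_j\min\{X_j,\Lambda\}\ge\Lambda$. By Markov's inequality, its probability is at most $2qs\kappa/\Lambda=\delta/4$.

Suppose that this event does not occur and that round $\ell$ makes a draw. Both conditions are decided before the draw, and they imply

$$\sum_{j\in S\cap I(F)}|w_j|\le\Lambda\|y\|_\infty .$$

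Let $i$ be an index that would mark no element of $S$. By (6) and $|t_j|\le1$,

$$|y_i|\le\eta\Lambda\|y\|_\infty=\tfrac4{13}\|y\|_\infty\le e^{-1}\|y\|_\infty .$$

All such indices together are drawn with probability at most $ne^{-q}\le\delta/8$. So round $\ell$ is wasted with probability at most $\delta/4+\delta/8\le\delta/2$.

Now suppose that the run fails. Then it makes $T$ draws, and some element of $S$ is still active in round $T$. By (P2), the elements of $S$ have received fewer than $sr=T/2$ marks in total. More than $T/2$ rounds were therefore wasted. The expected number of wasted rounds is at most $\delta T/2$, so failure has probability at most $\delta$. ∎

The density bound was used only on intervals of length at least $2/\Lambda$. The proof therefore also covers coefficients on a sufficiently fine grid.

The parameter $r$ trades the dependence on $n$ against the dependence on $s$.

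**Corollary 1 (explicit ranges).** *The following bounds hold in Theorem 2.*

1. *For $r=1$, we have $k\le5100\,q\,\phi\,\delta^{-1}s^{3/2}\sqrt n$.*
2. *For fixed $\phi$ and $\delta$, a suitable $r$ gives $k\le\exp\big(O(\sqrt{\ln n\,\ln(s\ln n)})\big)$.*
3. *Fix $\alpha\in(0,1]$ and let $n$ be large. Suppose that $s,\phi,1/\delta\le n^{\alpha^2/20}$ and that every set of at most $n^\alpha$ columns is linearly independent. Then, for a suitable $r$, the method returns $x^*$ in polynomial time with probability at least $1-\delta$.*

*Proof.* Item 1 is a substitution. For the other two, use $k\le9Kn^{1/(r+1)}$.

For item 2, this gives $\ln k=O\big(r\ln(200qs)+r^{-1}\ln n\big)$. Take $r=\big\lceil\sqrt{\ln n/\ln(200qs)}\big\rceil$, and recall that $q=O(\ln n)$ and $s\le n$.

For item 3, take $r=\lceil2/\alpha\rceil-1$. Then $1/(r+1)\le\alpha/2$ and $2r+5\le9/\alpha$, so

$$K\le n^{(2r+5)\alpha^2/20+o(1)}\le n^{0.45\alpha+o(1)}.$$

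Hence $k+s\le n^{0.95\alpha+o(1)}\le n^\alpha$ for large $n$. ∎

For instance, suppose that $m$ is proportional to $n$ and that every $m$ columns are independent. For fixed $\phi$ and $\delta$, item 1 then allows $s$ of order $n^{1/3}/(\ln n)^{2/3}$.

The theorem also applies to the union of subspaces generated by an arbitrary dictionary. No projection onto that union is required, which is useful because computing one is NP-hard in general [16].

**Corollary 2 (arbitrary dictionaries).** *Let $\Psi$ be any matrix with $n$ columns, let $U:=\Psi(\Sigma_s)$, and let $u^*:=\Psi x^*$, where $x^*$ is $(s,\phi)$-perturbed. For almost every matrix $M$ with at least $k+s$ rows, one run of the method recovers $u^*\in U$ from $Mu^*$ with probability at least $1-\delta$.*

*Proof.* Apply Theorem 2 to $M\Psi$, after deleting redundant rows. The output $x$ satisfies $M\Psi(x-x^*)=0$, and $\Psi(x-x^*)$ lies in the span of at most $k+s$ columns of $\Psi$. Almost every $M$ is injective on each of these finitely many spans. Thus $\Psi x=u^*$. ∎

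When $M$ is standard Gaussian, the rows of $M\Psi$ are independent Gaussian vectors with the arbitrary covariance $\Psi^T\Psi$. Corollary 2 thus solves noiseless sparse regression in the design model of [14] from $n^{o(1)}$ samples, for perturbed coefficients with $s=n^{o(1)}$ and fixed $\phi,\delta$.

## 5 An illustration

The following matrix is covered by Corollary 1, although the standard methods fail on it. Let $m=2f+1\ge3$, $n=4m$ and $\omega_j=2\pi j/n$, and take

$$a_j=(1,\cos\omega_j,\sin\omega_j,\dots,\cos f\omega_j,\sin f\omega_j)^T .$$

A nonzero trigonometric polynomial of degree at most $f$ has at most $2f$ zeros in a period, so every $m$ columns are independent. All columns have the same norm. For $F=\varnothing$ and $D=\mathrm{Id}$, we have $\tau_j=1/4$ and

$$\gamma:=\gamma_{12}=\frac{\sin(\pi/4)}{m\sin(\pi/n)}\in(0.9,1).$$

**MAP and CRM fail already for $s=1$.** Let $x^*=\mathbf e_1$, $u=\gamma\mathbf e_2$ and $v=P_V(u)-u=Q(\mathbf e_1-\gamma\mathbf e_2)$. Then $v\ne0$, $v_2=0$ and $|v_j|\le\sqrt{\tau_j}\,\|v\|\le1/4$ for all $j$. Hence

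$$P_{\Sigma_1}(u+v)=P_{\Sigma_1}(u+2v)=u .$$

So $u$ is a fixed point of MAP that does not solve (1). The points $u$, $R_V(u)=u+2v$ and $R_{\Sigma_1}R_V(u)=u-2v$ are distinct and collinear, so they have no circumcenter. By homogeneity, the same happens for every nonzero multiple of $x^*$.

**$\ell_1$ minimization fails for most coefficients on an interval.** If $x^*$ minimizes the $\ell_1$ norm on $V$, there is a trigonometric polynomial $g$ of degree at most $f$ with $|g(\omega_j)|\le1$ for all $j$ and $g(\omega_j)=\operatorname{sign}x_j^*$ on the support. Bernstein's inequality $\|g'\|_\infty\le f\|g\|_\infty$ gives $\|g\|_\infty\le1+(\pi/8)\|g\|_\infty$. Consequently,

$$|g(\omega_{j+1})-g(\omega_j)|\le\frac{\pi/4}{1-\pi/8}<2 .$$

Thus $x^*$ cannot have adjacent entries of opposite signs. For $S=\{1,\dots,s\}$ and $t_j$ uniform on $[-1,1]$, $\ell_1$ minimization fails with probability at least $1-2^{1-s}$.

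Prony's algebraic method does handle this particular matrix. However, the last inequality is strict, so the failure of $\ell_1$ minimization survives all sufficiently small changes of $A$. So does the hypothesis of Corollary 1, whereas the algebraic structure does not.

## 6 Concluding remarks

We combined the one step theorem of [2] with rescaling and a randomized choice of blocks. With restarts, the resulting method finds a point of $\Sigma_k\cap V$ for every consistent instance of (1). For perturbed coefficients it does so in polynomial time with high probability, for every matrix and every support. Linear independence of every $k+s$ columns then suffices for exact recovery, and conditioning enters only through the term $\ln\Delta$ in the cost.

The analysis assumes exact arithmetic and exact data. Its constants are large, and we make no claim about practical performance. We have also not treated unions of subspaces that are accessible only through a projector.

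Two questions remain open. The first is whether $k$ can be made polynomial in $s$ and $\ln n$. The obstacle in our proof is the factor of order $qs$ that Lemma 3 loses at each mark. The second is whether a bound like that of Theorem 2 can hold with no perturbation at all.
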